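\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{Cover's Theorem for \texttt{$k$-sets} Without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize all achievable mistake bounds for the \texttt{$k$-sets} problem, in which a learner tries to cover the next symbol of an $N$-ary sequence with $k$ guesses. The characterization of Mukhopadhyay, Sahoo, and Sinha applies only to \emph{stable} bounds. We remove this hypothesis and obtain an explicit, irredundant system of linear inequalities. We show that their condition is a sharp threshold. One inequality suffices under stability, but once the condition is relaxed by any constant factor, the number required is doubly exponential in the horizon, even for constant accuracy. Nevertheless, a single \emph{nonlinear} inequality decides the achievability of every bound to accuracy $\epsilon$. This inequality and the accompanying policy are built in $O(\epsilon^{-2}\ln N)$ reweighting stages, regardless of the horizon. Finally, we determine the leading constant of the minimax regret for the \texttt{Max-reward} variant of the \texttt{$k$-experts} problem as $N/k\to\infty$.
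\end{abstract}

\section{INTRODUCTION}

Predicting an individual sequence is among the oldest problems in online learning \citep{cover,cbl}. In the version known as the \texttt{$k$-sets} problem \citep{kwk,mss}, an adversary fixes a sequence $y\in[N]^T$. At round $t$, having seen the prefix $y^{t-1}$, the learner draws a set $S_t$ of $k$ symbols, where $1\le k<N$. It makes a mistake if $y_t\notin S_t$. Paging with a cache of size $k$ is the standard example. The error rate of a policy $\cA$ is
\[
\mu_{\cA}(y)=\frac1T\sum_{t=1}^T\mathbb{P}(y_t\notin S_t).
\]
A loss function $\phi:[N]^T\to[0,1]$ is \emph{achievable} if some policy satisfies $\mu_{\cA}(y)\le\phi(y)$ for all $y$.

\citet{mss} proved that a \emph{stable} loss function is achievable exactly when its mean over all sequences is at least $1-k/N$. Stability limits the effect of a single symbol on $\phi$ (see Eqn.~\eqref{stable}), and those authors identified it as a serious restriction. It excludes even the benchmark used to define regret. Indeed, let $N\ge k+2$ and let $T\phi(y)$ count the mistakes of the best fixed $k$-set. Suppose the first $T-1$ symbols are split equally among $k+1$ values. The last symbol then costs nothing if it takes one of these values, and one mistake otherwise. The largest cost exceeds the average by $(k+1)/N$, whereas stability allows $k/N$. This paper treats arbitrary loss functions.

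\paragraph{Related work:}
The stable case was settled by \citet{cover} for $N=2$, by \citet{rs} for $k=1$, and by \citet{mss} for all $N$ and $k$. Without stability, minimax duality expresses achievability as a condition on all stochastic processes \citep{aabr,frs}. It does not say which processes are needed. For the \texttt{Experts} problem, \citet{gps} used linear programming to reduce the adversary to finitely many distributions per round. For binary labels, \citet{fhmm} characterized optimal randomized mistake bounds through random walks on trees. For lists of size $k$, \citet{msty} used $(k+1)$-ary trees, which determine the randomized mistake bound within a factor of $k+1$. Our exact characterization follows the backward-induction method of these works, and its one-round step extends the water-filling rule of \citet{rs}. Hardness results for deterministic mistake bounds appear in \citet{schaefer} and \citet{mr}.

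For the \texttt{Max-reward} variant of the \texttt{$k$-experts} problem, \citet{mss} proved the regret lower bound $0.02\sqrt{kT\ln(N/k)}$. A bound of the same order for submodular rewards appears in \citet{sg}. For $k=1$, the asymptotic constant $1/\sqrt2$ is classical \citep{cbl}.

\paragraph{Our contributions:}
Table~\ref{tab} compares the characterizations. Our results are as follows.
\begin{enumerate}
\item Section~\ref{limits} characterizes all achievable loss functions, for every $N$, $k$, and $T$. For $T\ge2$, none of the nontrivial inequalities can be dropped.
\item Section~\ref{policies} gives a policy that achieves any achievable loss function within $2\epsilon$ after $\lceil5\epsilon^{-2}\ln N\rceil$ reweighting stages. A single expectation under the uniform distribution certifies its success.
\item Section~\ref{threshold} shows that stability is a sharp threshold. Just beyond it, the number of linear tests jumps from one to $2^{2^{\Theta(T)}}$, and deciding achievability to inverse-polynomial accuracy becomes \textbf{PSPACE}-complete.
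\item Section~\ref{maxreward} raises the constant $0.02$ in the \texttt{Max-reward} bound to $0.1$ throughout its range. It also shows that the optimal constant is $1/\sqrt2$ when $N/k$ and $T/(k\ln(N/k))$ tend to infinity.
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Characterizations of achievable loss functions}\label{tab}
\begin{tabular}{lllll}
\toprule
Reference & Setting & Losses & Criterion & Accuracy\\
\midrule
\citet{cover} & $N=2$ & stable & one linear test & exact\\
\citet{rs} & $k=1$ & stable & one linear test & exact\\
\citet{mss} & all $N,k$ & stable & one linear test & exact\\
Theorem~\ref{exact} & all $N,k$ & all & tree tests & exact\\
Theorem~\ref{boost} & all $N,k$ & all & one nonlinear test & $2\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Key Insights for the Reweighting Policy}
Achievability is a zero-sum game in which the adversary has $N^T$ pure strategies. Such a game can be solved by running multiplicative weights for the adversary and averaging the learner's best responses \citep{fs99}. The usual analysis asks for $O(\epsilon^{-2}T\ln N)$ stages, more than the $T$ levels of backward induction.

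However, a best response to a distribution on sequences is optimal after \emph{every prefix}. Its excess loss over any other policy is therefore a supermartingale with bounded increments. This controls an exponential moment at a constant learning rate, although the total losses range over $[0,T]$. The factor $T$ then disappears from the number of stages. Related ideas appear in the Blahut--Arimoto iteration \citep{arimoto}, which also reweights with a constant step, and in the coin-flipping attack of \citet{bht}, whose recursion depth is independent of the number of rounds.

\section{PRELIMINARIES: POLICIES AND STABILITY}

Let $\Delta_N^k=\{p\in[0,1]^N:\sum_ip_i=k\}$. The inclusion probabilities of a random $k$-set lie in $\Delta_N^k$. Conversely, systematic sampling \citep{madow} realizes every point of $\Delta_N^k$. Following \citet{mss}, we therefore identify a policy with a map $h\mapsto p(h)\in\Delta_N^k$ on prefixes. We write $hi$ for the prefix $h$ followed by the symbol $i$, and set
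\[
L_{\cA}(y)=T\mu_{\cA}(y)=\sum_{t=1}^T\big(1-p_{y_t}(y^{t-1})\big),\qquad \Phi=T\phi .
\]
The \emph{gap} of a loss function is
\[
\gap(\phi)=\min_{\cA}\max_y\big(\mu_{\cA}(y)-\phi(y)\big).
\]
The minimum exists by compactness, so $\phi$ is achievable if and only if $\gap(\phi)\le0$. Throughout, $z$ is uniformly distributed on $[N]^T$.

For $s\ge1$, call $\phi$ \emph{$s$-stable} if, for every coordinate, every value of the other coordinates, and every symbol $i$,
\begin{equation}\label{stable}
-s\Big(1-\frac kN\Big)\le\Phi(\ldots,i,\ldots)-\frac1N\sum_{j=1}^N\Phi(\ldots,j,\ldots)\le s\,\frac kN .
\end{equation}
Stability in the sense of \citet{mss} is the case $s=1$.

\section{FUNDAMENTAL LIMITS WITHOUT STABILITY}\label{limits}

The result that we extend is the following.

\begin{theorem}[\citealp{mss}, Theorem 2]\label{old}
A $1$-stable loss function $\phi$ is achievable if and only if $\E\phi(z)\ge1-k/N$.
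\end{theorem}

The condition is necessary because every policy errs at rate $1-k/N$ against uniform symbols. Other random sources give other necessary conditions. If the next symbol is uniform on a nonempty set $A\subseteq[N]$, then every $p\in\Delta_N^k$ errs with probability
\begin{equation}\label{bayes}
\frac1{|A|}\sum_{i\in A}(1-p_i)\ \ge\ b(A):=\Big(1-\frac k{|A|}\Big)^+ .
\end{equation}
Call $A$ \emph{admissible} if $|A|=1$ or $|A|>k$. A \emph{tree source} $\sigma$ assigns an admissible set $A_\sigma(h)$ to each prefix $h$ that it can reach, and draws the next symbol uniformly from that set. Its \emph{risk} is
\[
r(\sigma)=\frac1T\,\E_\sigma\sum_{t=1}^Tb\big(A_\sigma(y^{t-1})\big).
\]

\begin{theorem}[Exact Characterization]\label{exact}
Let $1\le k<N$.
\begin{enumerate}
\item[(a)] Every $\phi:[N]^T\to[0,1]$ satisfies $\gap(\phi)=\max_\sigma\big(r(\sigma)-\E_\sigma\phi\big)$. In particular, $\phi$ is achievable if and only if
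\begin{equation}\label{tests}
\E_\sigma\phi\ge r(\sigma)\qquad\text{for every tree source }\sigma .
\end{equation}
\item[(b)] If $T\ge2$ and $r(\sigma)>0$, then some $\phi:[N]^T\to[0,1]$ violates the inequality for $\sigma$ and satisfies all the others.
\end{enumerate}
\end{theorem}

The sources of zero risk are the single sequences, whose inequalities only say that $\phi\ge0$. The proof of part (a) replaces the averaging step in Cover's potential by the operator
\begin{equation}\label{rho}
\rho(v)=\min_{A\text{ admissible}}\Big(\frac1{|A|}\sum_{i\in A}v_i-b(A)\Big),\qquad v\in\mathbb{R}^N .
\end{equation}
The resulting potential yields both an optimal policy and a worst tree source. Section~\ref{pf-exact} contains the proof and recovers Theorem~\ref{old} from it.

\paragraph{Discussion:}
For each size $|A|$, the minimum in \eqref{rho} is attained at the smallest coordinates of $v$, so one sort evaluates $\rho$. If $\phi$ depends only on the symbol counts, as regret benchmarks do, the optimal policy is computable with $O((T+1)^NN\log N)$ operations. In general, however, the potential nests $T$ minimizations. We next show that bounded nesting suffices for any fixed accuracy.

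\section{LEARNING POLICIES FOR ARBITRARY LOSS FUNCTIONS}\label{policies}

Algorithm~\ref{alg} maintains a weight on every sequence. At each stage it forms the Bayes predictor for the current weights. It then shifts weight toward the sequences on which that predictor exceeds the target.

\begin{algorithm}[h]
\caption{Reweighted Bayes prediction for \texttt{$k$-sets}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Loss function $\phi$, accuracy $\epsilon\in(0,1]$, rate $\eta\in(0,\epsilon/5]$, number of stages $J$.
\STATE $W_0(y)\gets1$ for all $y\in[N]^T$.
\FOR{$j=1,\ldots,J$}
\STATE Let $Z_j(h)$ be the sum of $W_{j-1}(y)$ over all $y$ that extend $h$.
\STATE Let the policy $\cB_j$ predict, after $h$, the $k$ symbols $i$ with the largest $Z_j(hi)$.
\STATE $W_j(y)\gets W_{j-1}(y)\exp\big(\eta\,[L_{\cB_j}(y)-(1+\epsilon)\Phi(y)]\big)$.
\ENDFOR
\RETURN The policy $\bar{\cB}$ that follows $\cB_j$ for a uniformly random $j\in[J]$.
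\end{algorithmic}
\end{algorithm}

\begin{theorem}[Horizon-Free Characterization]\label{boost}
Let $\phi:[N]^T\to[0,1]$ be arbitrary. Run Algorithm~\ref{alg} with $\eta=\epsilon/5$ and $J=\lceil5\epsilon^{-2}\ln N\rceil$.
\begin{enumerate}
\item[(a)] If $\phi$ is achievable, then $\E W_J(z)\le1$.
\item[(b)] If $\E W_J(z)\le1$, then $\mu_{\bar{\cB}}(y)\le(1+\epsilon)\phi(y)+\epsilon$ for all $y$.
\end{enumerate}
Consequently, $\phi$ is achievable if and only if it passes this test for every $\epsilon\in(0,1]$.
\end{theorem}

We state the key lemma for approximate predictors, since we will need that form later. Let $P$ be a distribution with full support on $[N]^T$. A policy is \emph{$\xi$-Bayes} for $P$ if, after every prefix, its conditional expected loss in the next round is within $\xi$ of the least possible.

\begin{lemma}\label{moment}
Let $0<\eta\le\epsilon/5$ and $\epsilon\le1$. If $\cB$ is $\xi$-Bayes for $P$, then every policy $\cA$ satisfies
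\[
\E_P\exp\big(\eta\,[L_{\cB}-(1+\epsilon)L_{\cA}]\big)\le e^{2\eta\xi T}.
\]
\end{lemma}
\begin{proof}
Let $\ell,\ell'\in[0,1]$ be the round-$t$ terms of $L_{\cB}$ and $L_{\cA}$. They are functions of $y^t$. Put $x=\eta(\ell-(1+\epsilon)\ell')$. Since $x\le1$, we have $e^x\le1+x+x^2$. Also $x^2\le\eta^2(\ell+4\ell')$. Write $\E_t$ for the expectation given $y^{t-1}$. As $1+\epsilon-4\eta\ge1+\eta$,
\begin{align*}
\E_te^x&\le1+\eta(1+\eta)\E_t\ell-\eta(1+\epsilon-4\eta)\E_t\ell'\\
&\le1+\eta(1+\eta)(\E_t\ell-\E_t\ell')\ \le\ e^{2\eta\xi}.
\end{align*}
Apply this bound successively for $t=T,\ldots,1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{boost}]
Let $P_j$ be the distribution proportional to $W_{j-1}$. Suppose that each $\cB_j$ is $\xi$-Bayes for $P_j$, and that $L_{\cA}\le\Phi$ for some policy $\cA$. Lemma~\ref{moment} gives
\begin{equation}\label{ratio}
\frac{\E W_j(z)}{\E W_{j-1}(z)}=\E_{P_j}\exp\big(\eta\,[L_{\cB_j}-(1+\epsilon)\Phi]\big)\le e^{2\eta\xi T}.
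\end{equation}
Algorithm~\ref{alg} has $\xi=0$, which proves (a). Next, for any $\phi$ and $y$, we have $W_J(y)\le N^T\E W_J(z)$. Taking logarithms and dividing by $\eta JT$ yields
\begin{equation}\label{final}
\mu_{\bar{\cB}}(y)\le(1+\epsilon)\phi(y)+\frac{\ln N}{\eta J}+\frac{\ln\E W_J(z)}{\eta JT}.
\end{equation}
This proves (b). Passing the test thus implies $\gap(\phi)\le2\epsilon$, and the last assertion follows by letting $\epsilon\to0$.
\end{proof}

\paragraph{Discussion:}
The proof uses only that the outcome set is finite and that the losses lie in $[0,1]$. Hence the theorem extends to every variant of the \texttt{$k$-experts} problem of \citet{mss} with binary reward vectors and normalized losses. One uses a Bayes-optimal set in line 4 and replaces $\ln N$ by the logarithm of the number of outcomes. The sums in line 3 have exponentially many terms, so we do not claim polynomial running time. Theorem~\ref{complexity} states what the bounded depth gives computationally.

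\section{LOWER BOUNDS}

\subsection{Stability Is a Sharp Threshold}\label{threshold}

Part (b) of Theorem~\ref{exact} concerns exact achievability and arbitrary functions. One might hope that a few linear tests suffice for nearly stable functions if a small error is tolerated. This is not the case.

\begin{theorem}[Lower Bound on the Number of Tests]\label{many}
Fix $1\le k<N$ and $s>1$. There is $c>0$ such that, for all large $T$, there are at least $2^{2^{cT}}$ $s$-stable loss functions with the following properties: each has gap at least $c$, and the average of any two distinct ones is achievable.

Consequently, suppose a system of linear inequalities accepts every achievable $s$-stable loss function and rejects every $s$-stable one with gap at least $c$. Then it has at least $2^{2^{cT}}$ inequalities.
\end{theorem}

A tree source is determined by its support, so \eqref{tests} has at most $2^{N^T}$ inequalities. The number of tests needed is therefore one at $s=1$, and $2^{2^{\Theta(T)}}$ at every $s>1$.

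\paragraph{Proof outline:}
Each function is a smoothed distance to a codebook, multiplied by a factor slightly above one. A random codeword shows that the function is not achievable. Any two codebooks share few words. Near a shared word, the learner has few candidates and can identify it cheaply. Elsewhere the average distance is large, and the extra factor pays for learning. See Section~\ref{pf-many}.

The same threshold appears computationally. Fix $N$ and $k$. An instance consists of $T$ in unary and a Boolean circuit that computes $\Phi(y)$ as a fraction with a given common denominator. The problem \textsc{Gap}$(\epsilon)$ is to distinguish $\gap(\phi)\le0$ from $\gap(\phi)\ge\epsilon$.

\begin{theorem}[Complexity of Achievability]\label{complexity}
Fix $1\le k<N$.
\begin{enumerate}
\item[(a)] For every $\gamma>0$, \textsc{Gap}$(T^{-\gamma})$ is solvable in randomized polynomial time for $1$-stable functions. It is \textbf{PSPACE}-complete for $s$-stable functions, for every fixed $s>1$.
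\item[(b)] For every fixed $\epsilon>0$ and arbitrary loss functions, \textsc{Gap}$(\epsilon)$ is solvable in polynomial time with an oracle from the polynomial hierarchy. With the same resources, a policy achieves $\phi+\epsilon$ whenever $\phi$ is achievable.
\end{enumerate}
\end{theorem}

Part (b) rests on $J$ being independent of $T$. Part (a) shows that it cannot extend to accuracy $T^{-\gamma}$ unless the polynomial hierarchy equals \textbf{PSPACE}. The proof is in Section~\ref{pf-complexity}.

\subsection{The Sharp Constant for \texttt{Max-reward}}\label{maxreward}

In the \texttt{Max-reward} problem, the adversary chooses $r_t\in[0,1]^N$ and a $k$-set $S$ earns $\max_{i\in S}r_{ti}$. Let $\mathcal{R}_T^*$ be the minimax expected regret against the best fixed $k$-set. Theorem 5 of \citet{mss} gives $\mathcal{R}_T^*\ge0.02\sqrt{kT\ln(N/k)}$ when $N/k\ge7$ and $T\ge16k\ln(N/k)$. Let $\kl(q,p)$ be the relative entropy between Bernoulli distributions with means $q$ and $p$, and define
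\[
\Gamma(x)=\sup\{q-p:\ p,q\in(0,1),\ \kl(q,p)\le x\}.
\]
Pinsker's inequality and the choice $p=1/2$ show that $\Gamma(x)=(1-O(x))\sqrt{x/2}$ as $x\to0$.

\begin{theorem}[Minimax Regret for \texttt{Max-reward}]\label{sharp}
Let $N/k\ge7$ and $T\ge k\ln(N/k)$, and put $x=k\ln(N/k)/T$. For an absolute constant $C$,
\[
\Big(1-\frac C{(\ln(N/k))^{1/4}}\Big)T\,\Gamma(x)\ \le\ \mathcal{R}_T^*\ \le\ \Big(1+\frac1{\ln(N/k)}\Big)T\,\Gamma(x).
\]
Moreover, $\mathcal{R}_T^*\ge0.1\sqrt{kT\ln(N/k)}$.
\end{theorem}

In particular, $\mathcal{R}_T^*\sim\sqrt{kT\ln(N/k)/2}$ when $N/k\to\infty$ and $x\to0$, uniformly in $k$.

\paragraph{Proof outline:}
The earlier proof splits the experts into $k$ groups and selects the best expert of each group separately. We keep the groups, but plant a $k$-set that is good \emph{jointly}. No part of the planted set carries more than its proportional share of information. The planted distribution is therefore close enough to the original one that the best reward changes only by a lower-order term. Planting arguments of this kind appear in \citet{aco} and \citet{mnsz}. See Section~\ref{pf-sharp}.

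\section{CONCLUSION}

We characterized the achievable mistake bounds for the \texttt{$k$-sets} problem without assuming stability, and showed that stability marks the limit of short linear characterizations. Two quantitative questions remain open. We do not know whether the dependence on $\epsilon$ in Theorem~\ref{boost} is optimal. Nor do we know the leading constant for \texttt{Max-reward} when $N/k$ stays bounded.

\appendix
\section{Proofs and Derivations}

\subsection{Proof of Theorem~\ref{exact}}\label{pf-exact}

\begin{lemma}\label{onestep}
For every $v\in\mathbb{R}^N$ there is $p\in\Delta_N^k$ with $1-p_i\le v_i-\rho(v)$ for all $i$.
\end{lemma}
\begin{proof}
Put $p_i'=(1+\rho(v)-v_i)^+$. Singletons are admissible, so $\rho(v)\le v_i$ and $p_i'\le1$. Let $A=\{i:p_i'>0\}$. If $|A|\le k$, then $\sum_ip_i'\le k$. Otherwise $A$ is admissible, and \eqref{rho} gives
\[
\sum_ip_i'=|A|\Big(1+\rho(v)-\frac1{|A|}\sum_{i\in A}v_i\Big)\le|A|\,(1-b(A))=k .
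\]
Increase the coordinates of $p'$ within $[0,1]$ until their sum is $k$.
\end{proof}

\paragraph{Phase-I: The policy.}
Define $V(y)=\Phi(y)$ on complete sequences, and set
\begin{equation}\label{recursion}
V(h)=\rho\big(V(h1),\ldots,V(hN)\big)
\end{equation}
on shorter prefixes. Lemma~\ref{onestep} supplies a policy with $1-p_i(h)\le V(hi)-V(h)$. Telescoping gives $L_{\cA}(y)\le\Phi(y)-V(\emptyset)$. Hence $\gap(\phi)\le-V(\emptyset)/T$.

\paragraph{Phase-II: The source.}
By \eqref{bayes}, every policy and every tree source satisfy
\begin{equation}\label{risk}
\E_\sigma L_{\cA}\ge Tr(\sigma).
\end{equation}
Thus $\gap(\phi)\ge r(\sigma)-\E_\sigma\phi$ for all $\sigma$. Let $\sigma$ use a minimizing set in \eqref{recursion} at each prefix. Then
\[
\E_\sigma[V(y^t)\mid y^{t-1}]=V(y^{t-1})+b\big(A_\sigma(y^{t-1})\big).
\]
Summing over $t$ gives $r(\sigma)-\E_\sigma\phi=-V(\emptyset)/T$. This proves (a), together with the identity $\gap(\phi)=-V(\emptyset)/T$.

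\paragraph{Irredundancy.}
Fix $\sigma$ with $r(\sigma)>0$ and define a policy $\cA$ as follows. At a prefix $h$ reached by $\sigma$, choose $p\in\Delta_N^k$ with $p_i=\min\{1,k/|A_\sigma(h)|\}$ on $A_\sigma(h)$. At all other prefixes, set $p_i=k/N$. Only the round in which a sequence first leaves the tree of $\sigma$ can have loss $1$. Since $T\ge2$, we get $L_{\cA}<T$ everywhere.

Let $\Phi_0=L_{\cA}$ on the support of $\sigma$, and $\Phi_0=T$ elsewhere. On the support, $\Phi_0(y)=\sum_tb(A_\sigma(y^{t-1}))$, so $\E_\sigma\Phi_0=Tr(\sigma)$. We claim that $\E_{\sigma'}\Phi_0>Tr(\sigma')$ for every $\sigma'\ne\sigma$.

If $\sigma'$ can leave the support of $\sigma$, then $\E_{\sigma'}\Phi_0>\E_{\sigma'}L_{\cA}$, and \eqref{risk} proves the claim. Otherwise $A_{\sigma'}(h)\subseteq A_\sigma(h)$ at every prefix reached by $\sigma'$, and some inclusion is strict. At such a prefix $|A_\sigma(h)|>k$, so $b(A_{\sigma'}(h))<b(A_\sigma(h))$. Since $b$ is monotone, the claim follows again.

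Every sequence in the support passes through the first branching prefix of $\sigma$, so $\Phi_0>0$ there. Subtract a small positive constant from $\Phi_0$ on the support. As there are finitely many sources, the resulting function stays in $[0,T]$ and violates only the inequality for $\sigma$. \qed

\paragraph{The stable case.}
For $1$-stable $\phi$, we show by backward induction that
\[
V(h)=\E[\Phi(z)\mid z\text{ extends }h]-(T-|h|)(1-k/N).
\]
Let $v_i=V(hi)$, with mean $\bar v$. Averaging \eqref{stable} over the later coordinates shows that $p_i=k/N-(v_i-\bar v)$ defines a point of $\Delta_N^k$. Since $v_i=\bar v-(1-k/N)+(1-p_i)$, Eqn.~\eqref{bayes} gives $\rho(v)\ge\bar v-(1-k/N)$. The set $A=[N]$ attains equality, completing the induction. Thus $\gap(\phi)=1-k/N-\E\phi(z)$, which recovers Theorem~\ref{old}.

\subsection{Proof of Theorem~\ref{many}}\label{pf-many}

The next lemma reduces both threshold results to the case $k=1$.

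\begin{lemma}\label{lift}
Let $\kappa=(N-k)/(N-1)$.
\begin{enumerate}
\item[(i)] If $\phi$ is achievable with one guess, then $\kappa\phi$ is achievable with $k$ guesses.
\item[(ii)] If $\phi$ is $s$-stable for one guess, then $\kappa\phi$ is $s$-stable for $k$ guesses.
\item[(iii)] If a source uses only singletons and $[N]$, its risk for $k$ guesses is $\kappa$ times its risk for one guess.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $p_i\mapsto1-\kappa(1-p_i)$ sends $\Delta_N^1$ into $\Delta_N^k$ and multiplies losses by $\kappa$. Claims (ii) and (iii) follow from $\kappa(1-1/N)=1-k/N$ and $\kappa/N\le k/N$.
\end{proof}

\paragraph{1. The codebooks:}
Take $k=1$. Put $\delta=\min\{(s-1)/2,\,1/(2N)\}$ and $\lambda=2\delta/N$. Let $n=\lfloor aT\rfloor$ and $M=N^n+1$. Choose the constant $a>0$ so small that, for all large $T$,
\begin{equation}\label{small}
n\le\frac T{2N},\qquad 2N^{2n}\le2^{(1-H_2(1/3))\,3T/4},\qquad\Big(\frac2\delta+\frac1\lambda\Big)\ln(2M^2)\le\frac{\delta T}{64},
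\end{equation}
where $H_2$ is the binary entropy in bits. Pick a prime $Q\in[N^n,2N^n]$ and identify $[N]^n$ with a subset of $\mathbb{F}_Q$.

The Gilbert--Varshamov bound provides at least $2^{(1-H_2(1/3))(T-n)}$ binary words of length $T-n$ at pairwise distance at least $(T-n)/3\ge T/4$. Hence there is a map $\chi:[N]^n\times\mathbb{F}_Q\to[N]^{T-n}$ whose values at distinct arguments are at least $T/4$ apart. Let $K=\lceil e^{\delta n/16}\rceil$. For each polynomial $f$ over $\mathbb{F}_Q$ of degree less than $K$, define
\[
\mathcal{C}_f=\big\{\big(u,\chi(u,f(u))\big):u\in[N]^n\big\}\cup\{\bot\}.
\]
Write $d(y,w)$ for the Hamming distance. The extra element $\bot$ stands for uniform guessing, and we set $d(y,\bot)=(1-1/N)T$.

There are $Q^K\ge2^K$ polynomials, and each codebook has $M$ elements. Distinct polynomials agree at fewer than $K$ points, so $1\le|\mathcal{C}_f\cap\mathcal{C}_g|\le K$ for $f\ne g$. For every $y$ and all distinct $w,w'\in\bigcup_f\mathcal{C}_f$,
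\begin{equation}\label{sep}
d(y,w)+d(y,w')\ge T/4 .
\end{equation}

\paragraph{2. The loss functions:}
Define $\phi_f=\Phi_f/T$, where
\[
\Phi_f(y)=\frac n4-\frac1\lambda\ln\sum_{w\in\mathcal{C}_f}e^{-\lambda(1+\delta)d(y,w)}.
\]
With $d_f=\min_{w\in\mathcal{C}_f}d(y,w)$, we have
\begin{equation}\label{soft}
\frac n4+(1+\delta)d_f-\frac{\ln M}\lambda\ \le\ \Phi_f(y)\ \le\ \frac n4+(1+\delta)d_f .
\end{equation}
If $d_f\le T/16$, then by \eqref{sep} every element other than the nearest is at distance at least $d_f+T/8$. Since \eqref{small} implies $Me^{-\lambda T/8}\le1$, we obtain
\begin{equation}\label{near}
\Phi_f(y)\ge\frac n4+(1+\delta)d_f-\frac{\ln2}\lambda\qquad\text{if }d_f\le T/16 .
\end{equation}
For large $T$ these bounds give $\Phi_f\ge0$: use \eqref{near} if $d_f\le T/16$, and \eqref{soft} with \eqref{small} otherwise. Also $\Phi_f\le n/4+(1+\delta)(1-1/N)T\le T$. Thus $\phi_f$ takes values in $[0,1]$.

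To check stability, fix all coordinates except the $t$th. Put $\ell_w(i)=\ind(i\ne w_t)$ and $\ell_\bot(i)=1-1/N$. There is a probability vector $\pi$, independent of $i$, such that $\Phi_f(\ldots,i,\ldots)$ equals a constant plus
\[
-\frac1\lambda\ln\sum_w\pi_we^{-\lambda(1+\delta)\ell_w(i)}=(1+\delta)\sum_w\pi_w\ell_w(i)-\zeta_i .
\]
Jensen's inequality and Hoeffding's lemma give $0\le\zeta_i\le\lambda(1+\delta)^2/8\le\delta/N$. The sum $\sum_w\pi_w\ell_w(i)$ lies in $[0,1]$ and has mean $1-1/N$ over $i$. Hence $\phi_f$ is $(1+2\delta)$-stable, and therefore $s$-stable.

\paragraph{3. Lower bounding the gap:}
Draw $u$ uniformly from $[N]^n$ and then output $\chi(u,f(u))$. This is a tree source with $Tr(\sigma)=n(1-1/N)\ge n/2$. On its support, $\Phi_f\le n/4$ by \eqref{soft}. So $r(\sigma)-\E_\sigma\phi_f\ge n/(4T)$.

\paragraph{4. Achieving the averages:}
For losses in $[0,1]$, \texttt{Hedge} with prior $\pi$ and parameter $\beta\in(0,1)$ has total expected loss at most $(L_e\ln(1/\beta)+\ln(1/\pi_e))/(1-\beta)$, where $L_e$ is the total loss of any expert $e$ \citep{fs97}. With $\beta=1-\delta/2$, this is at most
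\begin{equation}\label{hedge}
\Big(1+\frac\delta2\Big)L_e+\frac2\delta\ln\frac1{\pi_e}.
\end{equation}
Fix $f\ne g$. Take one expert for each pair $(w,w')\in\mathcal{C}_f\times\mathcal{C}_g$. It follows $w$ or $w'$ with equal probability, so its loss is $(d(y,w)+d(y,w'))/2$. Spread half of the prior uniformly over all pairs, and half uniformly over the pairs with $w=w'$.

Given $y$, consider a pair of nearest elements. Its loss is $\bar d=(d_f+d_g)/2$. There are two cases.
\begin{itemize}
\item Suppose $d_f,d_g\le T/16$. By \eqref{sep} the two elements coincide, so $\pi_e\ge1/(2K)$. Then \eqref{hedge} is at most $(1+\delta/2)\bar d+n/8+(2/\delta)\ln4$. By \eqref{near}, this is at most $(\Phi_f(y)+\Phi_g(y))/2$ for large $T$.
\item Otherwise $\bar d>T/32$. Since $\pi_e\ge1/(2M^2)$, Eqn.~\eqref{small} shows that \eqref{hedge} is at most $(1+\delta)\bar d-(\ln M)/\lambda$. By \eqref{soft}, this is again at most $(\Phi_f(y)+\Phi_g(y))/2$.
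\end{itemize}
Hence $(\phi_f+\phi_g)/2$ is achievable. In particular, $\phi_f\ne\phi_g$. By Lemma~\ref{lift}, the functions $\kappa\phi_f$ have the required properties for general $k$ and a sufficiently small $c>0$.

Finally, if two of these functions violated the same linear inequality, then so would their average, which is achievable and $s$-stable. Each function therefore needs its own inequality. This last step is the hiding-set argument of \citet{kw}. \qed

\subsection{Proof of Theorem~\ref{complexity}}\label{pf-complexity}

\paragraph{1. Upper bounds in (a):}
For $1$-stable $\phi$, the gap equals $1-k/N-\E\phi(z)$ and can be estimated by sampling. For arbitrary $\phi$, evaluate \eqref{recursion} depth first. The values lie in $[-T,T]$, and a common denominator grows by a factor of $N!$ per level. Polynomial space therefore suffices.

\paragraph{2. Hardness in (a):}
By Lemma~\ref{lift}, we may take $k=1$. Every language in \textbf{PSPACE} has an interactive proof of the following form \citep{shamir}. A prover and a verifier exchange a polynomial number $n$ of bits in a fixed order, and the verifier's bits are independent fair coins. Acceptance is a polynomial-time function of the input and the transcript. For members, some prover is always accepted. For non-members, no prover is accepted with probability above $1/4$. We may assume that the verifier sends at least one bit.

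Represent each bit by a block of $m=n+2$ symbols, so the horizon is $T_0=nm$. A verifier block encodes the parity of the sum of its symbols. A prover block encodes $0$ if all its symbols equal $1$, and encodes $1$ otherwise. Let $\mathrm{acc}(y)\in\{0,1\}$ indicate acceptance of the decoded transcript. Let $\mathcal{P}$ and $\mathcal{V}$ be the sets of prover and verifier positions. Fix a rational $\delta$ with $0<\delta\le\min\{1,s-1\}/N$, and put
\[
\Phi(y)=\sum_{t\in\mathcal{P}}\ind(y_t\ne1)+\Big(1-\frac1N\Big)|\mathcal{V}|+\delta\Big(\frac12-\mathrm{acc}(y)\Big).
\]
Since $\mathcal{V}\ne\emptyset$, we have $0\le\Phi\le T_0$. The first two terms satisfy \eqref{stable} with $s=1$, and the last varies by at most $\delta$. So $\phi$ is $s$-stable.

Suppose the input is a member. Consider the source that draws verifier blocks uniformly and imitates the honest prover. It sends $0$ by a block of ones and $1$ by a uniform block. Some prover block is decoded wrongly with probability at most $nN^{-m}\le1/4$, and in that event the source continues with uniform symbols. The first two terms of $\Phi$ have expectation $T_0r(\sigma)$, and acceptance has probability at least $3/4$. Hence $r(\sigma)-\E_\sigma\phi\ge\delta/(4T_0)$.

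Suppose the input is not a member. Let $v(h)$ be the largest acceptance probability from prefix $h$ when prover symbols are chosen freely and verifier symbols are uniform. Each verifier bit is within $N^{-m}$ of a fair coin in total variation, so $v(\emptyset)\le1/4+nN^{-m}\le1/2$. Predict $1$ at prover positions. At verifier positions use
\[
p_i(h)=\frac1N+\delta\big(v(hi)-v(h)\big).
\]
This is a probability vector because $v(h)$ is the mean of the $v(hi)$ and $\delta\le1/N$. The value $v$ cannot increase at a prover position. Its increments at verifier positions therefore sum to at least $\mathrm{acc}(y)-1/2$, and the total loss is at most $\Phi(y)$.

Now sum $R$ copies of $\Phi$ on consecutive segments, giving horizon $T=RT_0$. This preserves stability, achievability for non-members, and the lower bound on the gap for members. After lifting to $k$ guesses, that bound is $\kappa\delta/(4T_0)$. It is at least $T^{-\gamma}$ for some $R$ polynomial in $T_0$.

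\paragraph{3. Proof of (b):}
We use the following theorem of \citet{stock}, which holds relative to any oracle. For a fixed $\xi>0$ and a function $Z\in\#\mathbf{P}$, an estimate $\hat Z$ with $Z\le\hat Z\le(1+\xi)Z$ is computable in deterministic polynomial time with a $\Sigma_2^p$ oracle.

Let $\nu=\lceil10/\epsilon\rceil$. If $T<\nu$, use \eqref{recursion} directly. Otherwise round $\Phi$ up to an integer-valued function $\Phi'$, which is achievable whenever $\Phi$ is. Choose a rational $\beta>1$ such that $\eta=\nu\ln\beta$ lies in $[1/(10\nu),1/(5\nu)]$. Run Algorithm~\ref{alg} on $\Phi'$ with accuracy $1/\nu$ and $J=\lceil10\nu^2\ln N\rceil$. In line 4, replace $Z_j$ by its estimate with $\xi=1/\nu$. The selected set has at least $1/(1+\xi)$ times the optimal conditional mass, so $\cB_j$ is $\xi$-Bayes.

Each $W_j(y)$ is a power of $\beta$ with an integer exponent of magnitude $O(T)$. After a common rescaling, it is a positive integer with $O(T)$ bits. It is computable in polynomial time given $\cB_1,\ldots,\cB_j$, so the rescaled $Z_{j+1}$ is a $\#\mathbf{P}$ function relative to these policies. By induction, $\cB_j$ is computable in polynomial time with a $\Sigma_{2j}^p$ oracle.

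If $\phi$ is achievable, then \eqref{ratio} and \eqref{final} give
\[
\mu_{\bar{\cB}}\le\frac{\Phi'}T+\frac4\nu\le\phi+\frac5\nu .
\]
If $\gap(\phi)\ge\epsilon>5/\nu$, then no policy satisfies $\mu\le\phi+5/\nu$. One further quantifier over $y$ distinguishes the two cases. Since $J$ is a constant, the oracle lies in the polynomial hierarchy. \qed

\subsection{Proof of Theorem~\ref{sharp}}\label{pf-sharp}

We use two standard consequences of Hoeffding's lemma \citep{blm}.
\begin{enumerate}
\item[(F1)] Let $F$ be a function of $T$ variables that are independent under $P$, each of which can change $F$ by at most $1$. Then $\E_QF-\E_PF\le\sqrt{T\,\KL(Q\|P)/2}$ for every distribution $Q$.
\item[(F2)] Suppose each of $n$ centered random variables is a sum of $T$ independent terms with ranges of length at most $\eta$. Then their expected maximum is at most $\eta\sqrt{(T\ln n)/2}$.
\end{enumerate}

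\paragraph{1. Choosing the parameters:}
For $\eta>0$, let
\[
\psi(\eta)=\max_{u\in[0,1]}\big(\ln(1-u+ue^\eta)-\eta u\big)\ge0 .
\]
The maximizer is $p=1/\eta-1/(e^\eta-1)$. With $q=pe^\eta/(1-p+pe^\eta)$, we have $\kl(q,p)=\eta(q-p)-\psi(\eta)$. The pair $(p,q)$ tends to $(1/2,1/2)$ as $\eta\to0$, and to $(0,1)$ as $\eta\to\infty$. By continuity, we may choose $\eta$ with $\kl(q,p)=x$.

For any $p',q'\in(0,1)$, the variational formula for relative entropy gives $\eta q'-\ln(1-p'+p'e^\eta)\le\kl(q',p')$. Hence $\eta(q'-p')\le\kl(q',p')+\psi(\eta)$, and it follows that
\[
\Gamma(x)=q-p=\frac{x+\psi(\eta)}\eta .
\]
Since $x\le1$, the rate $\eta$ is bounded by an absolute constant, and $p,q$ lie in a fixed compact subinterval of $(0,1)$. Thus $\eta$, $q-p$, and $\sqrt x$ agree up to absolute constant factors.

\paragraph{2. Upper bounding the regret:}
Run \texttt{Hedge} with rate $\eta$ on all $k$-sets. In a round with expected reward $u$, the logarithm of the total weight grows by at most $\ln(1-u+ue^\eta)\le\eta u+\psi(\eta)$. The regret is therefore at most $(\ln\binom Nk+T\psi(\eta))/\eta$. The upper bound follows from $\ln\binom Nk\le k\ln(eN/k)=(1+1/\ln(N/k))\,Tx$.

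\paragraph{3. Planting a good set:}
Under $P$, let all rewards be i.i.d.\ Bernoulli, with the parameter chosen so that a fixed $k$-set earns $1$ with probability $p$. Every policy then earns $pT$ in expectation. Let $F$ be the total reward of the best fixed $k$-set.

Form $k$ disjoint groups of $m=\lfloor N/k\rfloor$ experts. A \emph{transversal} contains one expert from each group. Put $w(1)=q/p$ and $w(0)=(1-q)/(1-p)$, and define
\[
\Lambda_S=\prod_{t=1}^Tw\Big(\max_{i\in S}r_{ti}\Big),\qquad\bar\Lambda=m^{-k}\sum_{S\text{ transversal}}\Lambda_S .
\]
Let $Q_S$ and $Q$ have densities $\Lambda_S$ and $\bar\Lambda$ with respect to $P$. Under $Q_S$ the set $S$ earns $qT$ in expectation, so $\E_QF\ge qT$. Applying (F1) to the $T$ reward vectors gives
\begin{equation}\label{plant}
\mathcal{R}_T^*\ge\E_PF-pT\ge T(q-p)-\sqrt{T\,\KL(Q\|P)/2}.
\end{equation}
This inequality is valid for any $0<p<q<1$.

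\paragraph{4. Bounding the relative entropy:}
Call the $T$ rewards of an expert its \emph{column}. Fix a transversal $S_0$, and write $\E_0$ for the expectation under $Q_{S_0}$. By symmetry, $\KL(Q\|P)=\E_0\ln\bar\Lambda$. For $I\subseteq S_0$, let $\Lambda^I$ be the conditional expectation of $\Lambda_{S_0}$ under $P$ given the columns in $I$.

Under $Q_{S_0}$, the columns outside $S_0$ keep their original law and are independent of those in $S_0$. So the conditional expectation of $\Lambda_S$ given the columns in $S_0$ is $\Lambda^{S\cap S_0}$. At most a fraction $m^{-|I|}$ of the transversals satisfy $S\cap S_0=I$. Jensen's inequality now yields
\begin{equation}\label{klbound}
\KL(Q\|P)\le\E_0\ln\sum_{I\subseteq S_0}m^{-|I|}\Lambda^I\le k\ln2+\E_0\max_{I\subseteq S_0}\big(\ln\Lambda^I-|I|\ln m\big).
\end{equation}

For $|I|=j$, put $D_j=\E_0\ln\Lambda^I$. This is the relative entropy between the laws of those $j$ columns under $Q_{S_0}$ and $P$. It equals a linear function of $j$ minus the joint entropy of the $j$ columns. The columns in $S_0$ are exchangeable and conditioning reduces entropy, so this joint entropy is concave in $j$. Hence $D_j$ is convex, with $D_0=0$ and $D_k=Tx=k\ln(N/k)$. It follows that
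\[
D_j-j\ln m\le j\ln\frac N{km}\le k\ln2 .
\]
Moreover, under $Q_{S_0}$, each $\ln\Lambda^I$ is a sum of $T$ independent terms in $[\ln w(0),\ln w(1)]$, an interval of length $\eta$. By (F2) and \eqref{klbound},
\[
\KL(Q\|P)\le2k\ln2+\eta\sqrt{(Tk\ln2)/2}=O\big(k\sqrt{\ln(N/k)}\big).
\]
The last term in \eqref{plant} is therefore $O(\sqrt{kT}\,(\ln(N/k))^{1/4})$. The first is $T\Gamma(x)=\Theta(\sqrt{kT\ln(N/k)})$. This proves the asymptotically sharp lower bound.

\paragraph{5. The explicit constant:}
Apply \eqref{plant} instead with $p=1/2$ and $q=(1+\theta)/2$, where $\theta^2=k\ln m/(2T)\le1/2$. If two transversals share $j$ experts, both earn zero in a given round with probability $2^{-(2k-j)/k}$. Since $2^{j/k}-1\le j/k$,
\[
\E_P\Lambda_S\Lambda_{S'}=\big(1+\theta^2(2^{j/k}-1)\big)^T\le m^{j/2}.
\]
For two independent uniform transversals, $j$ is binomial with parameters $k$ and $1/m$. Hence $\KL(Q\|P)\le\ln\E_P\bar\Lambda^2\le k(\sqrt m-1)/m$, and
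\[
\mathcal{R}_T^*\ge\sqrt{kT}\left(\sqrt{\frac{\ln m}8}-\sqrt{\frac{\sqrt m-1}{2m}}\right).
\]
For $m\ge7$, the second root is decreasing in $m$ and is at most $0.343\le0.246\sqrt{\ln m}$. The bracket is thus at least $0.107\sqrt{\ln m}$. Since $\ln(N/k)\le\ln(m+1)\le1.07\ln m$, we conclude that $\mathcal{R}_T^*\ge0.1\sqrt{kT\ln(N/k)}$. \qed

\end{document}
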